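# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL HALPERN SIMULTANEOUS ALGORITHM FOR DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Huang and Wang proved strong convergence of an inertial Halpern algorithm for finitely many demicontractive mappings in a Hilbert space. Their theorem assumes a common fixed point, demiclosedness, and control conditions on the weights, the anchoring parameters and the inertial steps. We give a short, self-contained proof under the same hypotheses. We show directly that each sufficiently late step either ends close to the solution or reduces the distance to it by a fixed multiple of the anchoring parameter. The proof needs neither a preliminary boundedness argument nor a convergence lemma for real sequences.

**Keywords.** Halpern iteration; Inertial extrapolation; Demicontractive mapping; Common fixed point; Strong convergence.

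## 1. INTRODUCTION

In an infinite dimensional Hilbert space, an averaged fixed point iteration may converge weakly without converging in norm. A classical remedy, due to Halpern [6], is to pull each iterate towards an anchor $u$ with a weight $v_n$ that tends to zero slowly. Anchoring is often combined with the inertial extrapolation of Polyak [12].

In 2020, Tan, Zhou and Li [15] studied such a combination for one nonexpansive mapping. In the same year, Xiao, Huang and Wang [16] treated demicontractive mappings $U_1,\dots,U_s$ by the simultaneous scheme

$$
\begin{cases}
u_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=\alpha_n^0u_n+\sum_{i=1}^s\alpha_n^iU_i(u_n),\\
x_{n+1}=v_nu+(1-v_n)y_n,\qquad n\ge 0.
\end{cases}\tag{1.1}
$$

Under the hypotheses recalled in Theorem 3.1 below, they showed that $\{x_n\}$ converges in norm to the common fixed point $p$ nearest to $u$. They first bound the iterates, then derive two recursive inequalities for $\|x_n-p\|^2$, and finally verify the subsequence condition in a lemma of He and Yang [7].

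Without inertia, general convergence theorems for anchored iterations of quasi-nonexpansive type were obtained by Hirstoaga [8] and by Aoyama, Kimura and Kohsaka [2]. Aoyama [1] gave short proofs of related results by reduction to theorems of this kind, including one with errors of order $o(v_n)$. The shortest direct route known to us is the one followed, without inertia, by Khatibzadeh and Mohebbi [9, Theorem 2.3]. It has the same three stages as [16], but uses a single recursive inequality and a lemma of Saejung and Yotkaew [14]. The lemmas in [7, 14] carry a substantial part of the work: they package Maingé's case distinction for nonmonotone sequences [10] together with Xu's recursion lemma [17].

In this paper, we replace the three stages by one claim: under the hypotheses of [16], for each $\varepsilon>0$ and all large $n$,

$$
\|x_{n+1}-p\|\le\max\{3\varepsilon,\ \|x_n-p\|-\varepsilon v_n\}.
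$$

Since $\sum v_n=\infty$, convergence follows at once. At a step where the claim fails, a single inner product inequality both bounds $x_{n+1}$ and separates it from the common fixed point set. Demiclosedness then excludes infinitely many such steps. After the proof, we record two consequences of the argument and compare it with the earlier ones.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $Fix(U)$ is the set of fixed points of $U$.

We use the following textbook facts. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The metric projection $P_K$ onto a nonempty closed convex set $K\subset H$ is nonexpansive and satisfies

$$
\langle x-P_Kx,\ z-P_Kx\rangle\le 0,\qquad x\in H,\ z\in K.\tag{2.1}
$$

**Definition 2.1.** Let $\tau\in(-\infty,1)$. A mapping $U:C\to C$ is *$\tau$-demicontractive* if it has a fixed point and

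$$
\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2,\qquad x\in C,\ q\in Fix(U).
$$

**Definition 2.2.** For $U:C\to C$, the mapping $I-U$ is *demiclosed at the origin* if $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$ together imply $Uz=z$.

Expanding $\|(x-q)-(x-Ux)\|^2$ turns the inequality in Definition 2.1 into the form used by Măruşter [11]:

$$
2\langle x-Ux,\ x-q\rangle\ge(1-\tau)\|x-Ux\|^2,\qquad x\in C.\tag{2.2}
$$

Conversely, any $q\in C$ satisfying (2.2) is a fixed point, as the choice $x=q$ shows. For each $x$, inequality (2.2) is a closed convex condition on $q$. Hence $Fix(U)$ is closed and convex (compare [4]).

## 3. THE INERTIAL HALPERN SIMULTANEOUS ALGORITHM

The following is [16, Theorem 3.1]. Since (1.1) evaluates $U_i$ at $u_n$, it defines a sequence only if every $u_n$ belongs to $C$. This requirement is implicit in [16] and automatic when $C=H$. Corollary 3.2 gives a variant that is always well defined.

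**Theorem 3.1.** *For $1\le i\le s$, let $U_i:C\to C$ be $\tau_i$-demicontractive, with $I-U_i$ demiclosed at the origin. Assume that $F=\bigcap_{i=1}^sFix(U_i)\neq\emptyset$, and put $\tau=\max_i\tau_i$. Take $u,x_{-1},x_0\in C$, $\delta_n\in\mathbb R$, $v_n\in(0,1)$ and $\alpha_n^i\in[0,1]$ with $\sum_{i=0}^s\alpha_n^i=1$. Let $\{x_n\}$ be generated by (1.1), so that $u_n\in C$ for all $n$, and suppose that*

$(D_1)$ *$v_n\to0$ and $\sum_{n=0}^\infty v_n=\infty$;*

$(D_2)$ *$\frac{\delta_n}{v_n}\|x_n-x_{n-1}\|\to0$;*

$(D_3)$ *$\liminf_{n\to\infty}\alpha_n^0>\tau$;*

$(D_4)$ *$\liminf_{n\to\infty}\alpha_n^i>0$ for $1\le i\le s$.*

*Then $x_n\to p=P_Fu$.*

*Proof.* By Section 2, $F$ is closed and convex, so $p$ exists. The scheme and the hypotheses are invariant under translation, so we may assume that $p=0$. Then $0\in F$, and (2.1) becomes

$$
\langle u,z\rangle\le0,\qquad z\in F.\tag{3.1}
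$$

Put $r_n^i=u_n-U_i(u_n)$, so that $y_n=u_n-\sum_{i=1}^s\alpha_n^ir_n^i$. By the Cauchy–Schwarz inequality, $\|\sum_{i=1}^s\alpha_n^ir_n^i\|^2\le(1-\alpha_n^0)\sum_{i=1}^s\alpha_n^i\|r_n^i\|^2$. Every $U_i$ is $\tau$-demicontractive, so expanding $\|y_n\|^2$ and using (2.2) with $q=0$ gives

$$
\|u_n\|^2-\|y_n\|^2\ \ge\ (\alpha_n^0-\tau)\sum_{i=1}^s\alpha_n^i\|r_n^i\|^2\ \ge\ c\sum_{i=1}^s\|r_n^i\|^2.\tag{3.2}
$$

The last inequality holds for some $c>0$ and all large $n$, by $(D_3)$ and $(D_4)$.

Fix $\varepsilon>0$. We claim that, for all large $n$,

$$
\|x_{n+1}\|\le\max\{3\varepsilon,\ \|x_n\|-\varepsilon v_n\}.\tag{3.3}
$$

Suppose that (3.3) fails for every $n$ in an infinite set $J$. After removing finitely many indices from $J$, we obtain from (3.2) and $(D_2)$ that

$$
\|y_n\|\le\|u_n\|\le\|x_n\|+\varepsilon v_n\le\|x_{n+1}\|+2\varepsilon v_n,\qquad n\in J.\tag{3.4}
$$

Hence, for $n\in J$,

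$$
\begin{aligned}
\|x_{n+1}\|^2&=v_n\langle u,x_{n+1}\rangle+(1-v_n)\langle y_n,x_{n+1}\rangle\\
&\le v_n\langle u,x_{n+1}\rangle+(1-v_n)\|x_{n+1}\|^2+2\varepsilon v_n\|x_{n+1}\|.
\end{aligned}
$$

Rearranging, dividing by $v_n$ and using $\|x_{n+1}\|>3\varepsilon$, we get

$$
\langle u,x_{n+1}\rangle\ \ge\ \|x_{n+1}\|\big(\|x_{n+1}\|-2\varepsilon\big)\ >\ 3\varepsilon^2,\qquad n\in J.\tag{3.5}
$$

The first inequality in (3.5) gives $\|x_{n+1}\|\le\|u\|+2\varepsilon$, so $u_n$ and $y_n$ are bounded on $J$ by (3.4). Let $n\to\infty$ in $J$. Then $x_{n+1}-y_n=v_n(u-y_n)\to0$, and so (3.4) yields $\|u_n\|^2-\|y_n\|^2\to0$. By (3.2), $r_n^i\to0$ for every $i$. Thus $y_n-u_n\to0$, and therefore $x_{n+1}-u_n\to0$.

Let $z$ be the weak limit of a subsequence of $\{u_n\}_{n\in J}$. Demiclosedness gives $z\in F$, while (3.5) gives $\langle u,z\rangle\ge3\varepsilon^2$. This contradicts (3.1). Hence (3.3) holds for all $n$ from some index $N$ on.

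If $\|x_{n+1}\|>3\varepsilon$ for all $n\ge N$, then summing (3.3) gives $\varepsilon\sum_{n\ge N}v_n\le\|x_N\|$, contrary to $(D_1)$. So $\|x_m\|\le3\varepsilon$ for some $m>N$, and (3.3) preserves this bound for all later iterates. Since $\varepsilon$ was arbitrary, $x_n\to0$. $\square$

The first line of (1.1) entered the proof only through the size of $u_n-x_n$. The same argument therefore handles other perturbations.

**Corollary 3.1.** *Let $U_i$, $\alpha_n^i$, $v_n$, $u$, $x_0$ and $p$ be as in Theorem 3.1, and assume $(D_1)$, $(D_3)$ and $(D_4)$. Let $\{u_n\}$ be any sequence in $C$, and define $y_n$ and $x_{n+1}$ by the last two lines of (1.1). Then*

$$
\limsup_{n\to\infty}\|x_n-p\|\ \le\ e:=\limsup_{n\to\infty}\frac{\|u_n-x_n\|}{v_n}.
$$

*Proof.* We may assume that $e<\infty$ and $p=0$. Given $\varepsilon>0$, we have $\|u_n\|\le\|x_n\|+(e+\varepsilon)v_n$ for large $n$. Repeat the preceding proof with $e+3\varepsilon$ in place of $3\varepsilon$ in (3.3). Then (3.4) ends with $\|x_{n+1}\|+(e+2\varepsilon)v_n$, and (3.5) becomes

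$$
\langle u,x_{n+1}\rangle\ge\|x_{n+1}\|\big(\|x_{n+1}\|-e-2\varepsilon\big)>3\varepsilon^2,\qquad n\in J.
$$

This gives $\|x_{n+1}\|\le\|u\|+e+2\varepsilon$ on $J$ and leads to the same contradiction. The last paragraph of the proof then yields $\|x_n\|\le e+3\varepsilon$ for all large $n$. $\square$

**Corollary 3.2.** *In the setting of Theorem 3.1, replace the first line of (1.1) by*

$$
u_n=P_C\big(x_n+\delta_n(x_n-x_{n-1})\big).
$$

*Then the iteration is well defined for every choice of $\{\delta_n\}$, and $(D_1)$–$(D_4)$ imply $x_n\to P_Fu$.*

*Proof.* All $u_n$ lie in $C$, and by convexity so do all $y_n$ and $x_n$. Since $P_C$ is nonexpansive, $\|u_n-x_n\|\le|\delta_n|\,\|x_n-x_{n-1}\|$. Corollary 3.1 now applies with $e=0$. $\square$

**Remark 3.1.** The proof of Theorem 3.1 shares with [16] the standard estimate (3.2) and one weak compactness argument. It removes the following parts of the proofs in [9, 16].

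(a) There is no induction to bound the whole sequence. A bound is needed only on $J$, where it comes from (3.5), the inequality that also produces the contradiction.

(b) There is no recursion for $\|x_n-p\|^2$. In particular, the inertial cross terms of [16] never arise, and inertia costs one triangle inequality in (3.4).

(c) None of the sequence lemmas of [7, 10, 14, 17] is used or reproved. There is no case distinction on eventual monotonicity and no auxiliary index sequence. The only argument about a real recursion is the last paragraph of the proof.

**Remark 3.2.** The ingredients have the following antecedents. The idea of examining the steps at which the distance fails to decrease comes from Maingé [10]. Inequality (3.5) is a perturbed form of the familiar estimate $\|z\|^2\le\langle u,z\rangle$ for Browder's implicit approximants $z=vu+(1-v)Tz$, where $T$ is nonexpansive and $T0=0$; see [5]. Showing that a sequence enters a ball and then stays there is a classical device for methods with divergent step sums, such as the subgradient method [13]. A related scalar argument is applied to finite dimensional Halpern iterations in [3, Lemma 3.1]. What we add is the observation that an explicit step which reduces the distance by less than $\varepsilon v_n$ already satisfies the estimate for Browder's approximants, up to the error $2\varepsilon\|x_{n+1}\|$.

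We close with an example in which the bound of Corollary 3.1 is attained.

**Example 3.1.** Take $H=C=\mathbb R$, $s=1$, $U_1=I$, $\tau=0$, $\alpha_n^0=\alpha_n^1=\frac12$, $v_n=\frac1{n+2}$ and $u=0$, so that $p=0$. For $e\ge0$, let $x_0=e$ and $u_n=e/(1-v_n)$. Then $x_n=e$ for all $n$, while $|u_n-x_n|/v_n=e/(1-v_n)\to e$.
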